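# HEAD WIDTH AS NIL INDEX: FROM CAYLEY–HAMILTON TO INTERACTION ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much interaction order can narrow heads supply when their number, weights and nonlinearities are unrestricted? We answer this question for complex matrix fields that are isometry-equivariant and respect direct sums, such as the fields of single-trace potentials. As the dimension grows, the best error of a sum of heads, each reading $r$ features, converges to the distance from an explicit finite-dimensional space. That space is the dual of the free algebra modulo the identity $z^r=0$. It follows that the highest single-trace order realizable at width $r$ is exactly the Nagata–Higman index, which lies between $r(r+1)/2$ and $r^2$. Orders above $r$ require noncommuting score matrices. With one score matrix, the optimal operator-norm error equals the error of best odd polynomial approximation of degree at most $2r-1$. This equality holds from dimension $2r+1$ on, and the threshold is sharp.

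## 1 INTRODUCTION

A multi-head layer adds the outputs of units that each see a narrow projection of the features. Anonymous (2027) studies such layers as fields generated by token-isometry-invariant potentials. The approximation theory in that paper uses the family

$$V(X)=\sum_{p,h}\frac{b_{p,h}}{p}\operatorname{Tr}\big[(XU_{p,h}X^*)^p\big],\qquad \operatorname{rank}U_{p,h}\le r,\tag{1}$$

with Hermitian $U_{p,h}$, and treats the width $r$ and the interaction order $p$ as separate resources. Its Theorem 22 bounds the effect of limited width by the spectral tails of the target's weights. Its Theorem 23 shows that added width cannot make up for missing orders.

We ask how width itself limits the orders a layer can reach. Spectral tails do not decide this: when the target's weights are projections of large rank, the tail bound does not decrease with $r$. Yet every order-$p$ potential is a sum of terms that read only $p$ features each. This suggests that width $r$ is worth exactly order $r$. We show that the guess is right for one score matrix and wrong for several, and we determine what replaces it.

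**Contributions.**

(i) We compute the limiting error of arbitrarily many arbitrary heads of width $r$:

$$\lim_{n\to\infty}\delta_{r,n}(F)=\min_{\mathbf q\in\mathcal N_r^m}\ \sup_X\|F(X)-F_{\mathbf q}(X)\|.$$

Here $\mathcal N_r$ consists of the noncommutative polynomials orthogonal to all consequences of $z^r=0$. The formula holds in the operator norm and in the normalized Frobenius norm.

(ii) We show that the largest order of a single-trace potential realizable at width $r$ is the Nagata–Higman index $d_r=\Theta(r^2)$. Widths $1,2,3,4$ reach orders $1,3,6,10$.

(iii) For one score matrix we prove an exact formula at finite size, with the optimal dimension threshold. The family (1) attains the optimum among all sums of width-$r$ heads.

## 2 BACKGROUND

**Notation.** A state of size $n$ is $X=[X_1|\cdots|X_m]$ with $X_a\in M_n(\mathbb C)$. It has $n$ tokens and $mn$ features. Its score matrices are $A_a=X_aX_a^*=XW_aX^*$, where $W_a$ projects onto the $a$-th feature block. Put

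$$\mathcal K_n=\{X:\max_a\|X_a\|_2\le1\},\qquad \mathcal K=\bigcup_n\mathcal K_n.$$

Direct sums of states are taken block by block. The symbol $\|\cdot\|$ stands for either the operator norm $\|\cdot\|_2$ or $n^{-1/2}\|\cdot\|_{\rm F}$. Polynomials in $X$ may involve conjugate entries, and $E_{ij}$ denotes a matrix unit.

An element of the free algebra $\mathbb C\langle t\rangle=\mathbb C\langle t_1,\dots,t_m\rangle$ is a finite sum $f=\sum_wf[w]\,w$ over words. We use the bilinear pairing $\langle f,g\rangle=\sum_wf[w]g[w]$. A tuple $\mathbf f=(f_1,\dots,f_m)$ defines the field

$$F_{\mathbf f}(X)=[\,f_1(A)X_1\,|\cdots|\,f_m(A)X_m\,].$$

A *single-trace potential of order $p\ge1$* is $V=\operatorname{Tr}f(A)\not\equiv0$ with $f$ homogeneous of degree $p$. Its Wirtinger field $\partial V/\partial X^*$ is $F_{\mathbf f}$, where $f_a=\sum_{u,v}f[ut_av]\,vu$.

### 2.1 Heads of Bounded Width

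**Definition 1 (Heads).** A head of width $r$ is a map $X\mapsto\phi(XB)$, where $B\in\mathbb C^{mn\times r}$ and $\phi:\mathbb C^{n\times r}\to\mathbb C^{n\times mn}$ is Borel and locally bounded. Let $\mathcal H_r$ be the space of finite sums of such heads, and set

$$\delta_{r,n}(F)=\inf_{H\in\mathcal H_r}\ \sup_{X\in\mathcal K_n}\|F(X)-H(X)\|.$$

The field of (1) belongs to $\mathcal H_r$. So does a sum of softmax heads whose query, key and value projections have at most $r$ columns in total per head. A head need not be equivariant or generated by a potential.

### 2.2 Nil Identities and Trace Algebras

**Definition 2 (Nil-Dual Polynomials).** Let $\mathcal I_r\subset\mathbb C\langle t\rangle$ be the two-sided ideal generated by all $z^r$, where $z$ has no constant term. Define

$$\mathcal N_r=\{q:\langle q,u\rangle=0\text{ for all }u\in\mathcal I_r\}.$$

Both spaces are graded, because rescaling the letters preserves $\mathcal I_r$. Every polynomial of degree less than $r$ lies in $\mathcal N_r$, and for $m=1$ there are no others. We use two classical results.

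**Fact A (Nagata–Higman theorem).** There is a least integer $d_r$ such that, for every $m$, the ideal $\mathcal I_r$ contains all words of length $d_r$. It satisfies $r(r+1)/2\le d_r\le r^2$ (Kuzmin, 1975; Razmyslov, 1974). The lower bound is exact for $r\le4$ (see Drensky & Formanek, 2004).

In particular, $\mathcal N_r$ is finite-dimensional.

Let $T=(T_1,\dots,T_m)$ be $r\times r$ matrices of independent indeterminates. Let $\mathcal C_r$ be the unital algebra generated by $\operatorname{tr}w(T)$ for nonempty words $w$, and let $\mathcal C_r^+$ be its ideal of elements vanishing at $T=0$. The trace algebra $\mathcal T_r$ is the $\mathcal C_r$-span of all $w(T)$, including the identity.

**Fact B (Razmyslov, 1974; Procesi, 1976, §4).** Evaluation at $T$ induces an isomorphism

$$\mathbb C\langle t\rangle/\mathcal I_r\ \cong\ \mathcal T_r/\mathcal C_r^+\mathcal T_r.$$

The relation $z^r=0$ is what remains of the Cayley–Hamilton identity when all traces are set to zero.

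## 3 WIDTH-LIMITED EFFECTIVE FIELDS

### 3.1 Axioms and the Resolvent Kernel

The group $\Gamma_n=U(n)\times U(n)^m$ acts on states and field values by $(\gamma X)_a=UX_aV_a^*$. We call a bounded field on $\mathcal K$ *extensive* if it satisfies two axioms.

**Axiom 1 (Isometry Equivariance).** $F(\gamma X)=\gamma F(X)$ for all $\gamma\in\Gamma_n$.

**Axiom 2 (Independent Subsystems).** $F(X\oplus Y)=F(X)\oplus F(Y)$.

**Scope of the axioms.** Every $F_{\mathbf f}$ is extensive. Continuity is not assumed. Axiom 2 excludes multi-trace potentials such as $(\operatorname{Tr}X^*X)^2$. The axioms constrain only the target, and the heads may be chosen afresh for each $n$.

For $H\in\mathcal H_r$, write $\overline H(X)=\int_{\Gamma_n}\gamma^{-1}H(\gamma X)\,d\gamma$. This average approximates an equivariant target at least as well as $H$ does. To describe such averages, put

$$D_X(T)=\det\Big(I-\sum_aA_a\otimes T_a\Big),\qquad R(X,T)=\Big(I-\sum_aA_a\otimes T_a\Big)^{-1}=\sum_{i,j}R_{ij}\otimes E_{ij}.$$

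Near $T=0$,

$$R=\sum_ww(A)\otimes w(T),\qquad D_X^{-1}=\exp\sum_{|w|\ge1}\frac{\operatorname{Tr}w(A)\,\operatorname{tr}w(T)}{|w|}.\tag{2}$$

Consider the field whose $a$-th block is $D_X^{-1}R_{ij}X_a$ and whose other blocks vanish. Let $\mathcal E_r$ be the span, over all $a,i,j$, of its Taylor coefficients at $T=0$. For a linear functional $\lambda$ on $M_n(\mathbb C)$, define the rational $r\times r$ matrix

$$R^a_{X,\lambda}(T)=\big(\lambda(R_{ij}X_a)\big)_{ij}=\sum_w\lambda\big(w(A)X_a\big)\,w(T).$$

**Lemma 1 (Resolvent Normal Form).** *Fix $n$.*

*(a) The equivariant finite sums of polynomial width-$r$ heads are exactly the elements of $\mathcal E_r$.*

*(b) If states $X^1,\dots,X^k$ of size $n$ satisfy $\sum_jR^a_{X^j,\lambda^j}/D_{X^j}=0$, then $\sum_j\lambda^j(\overline H_a(X^j))=0$ for every $H\in\mathcal H_r$.*

Appendix A proves this by replacing the projection $B$ with a Gaussian matrix. Part (b) turns an identity between rational functions into a constraint on all heads, whatever their weights.

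### 3.2 The Error Floor and the Highest Order

**Lemma 2 (Determinantal Relations).** *Let $X\in\mathcal K$, and suppose that $\lambda(q(A)X_a)=0$ for all $q\in\mathcal N_r$. Then there are finitely many states $X^j,Y^j\in\mathcal K$ and functionals $\lambda^j$ with*

$$R^a_{X,\lambda}=\sum_j(D_{Y^j}-1)\,R^a_{X^j,\lambda^j}.\tag{3}$$

**Theorem 3 (Width–Nil Duality).** *For every extensive field $F$, every $r\ge1$ and either norm,*

$$\lim_{n\to\infty}\delta_{r,n}(F)=\min_{\mathbf q\in\mathcal N_r^m}\ \sup_{X\in\mathcal K}\|F(X)-F_{\mathbf q}(X)\|.\tag{4}$$

*For $\mathbf q\in\mathcal N_r^m$, the field $F_{\mathbf q}$ is a finite sum of polynomial width-$r$ heads at every size. All other extensive fields have a strictly positive limiting error.*

*Proof sketch.* By Fact B, an element of $\mathcal N_r$ gives a combination of Taylor coefficients that removes every trace term from (2). This proves the upper bound. For the lower bound, multiplying the kernel by $D_{Y^j}$ has the same effect as deleting a summand $Y^j$ from the state. So (3) expresses any component of $\overline H$ outside the permitted space as a sum of finite differences in the multiplicities of the $Y^j$. These differences telescope when the multiplicities are averaged. Appendix B gives the complete argument. □

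Call a potential *realizable at width $r$* if its field lies in $\mathcal H_r$ for every $n$.

**Corollary 4 (Highest Realizable Order).** *Single-trace potentials of order $p$ fall into three regimes.*

1. *If $p\le r$, all are realizable at width $r$.*
2. *If $r<p\le d_r$, some real-valued potential with $m=p$ is realizable, but $\operatorname{Tr}A_1^p$ is not.*
3. *If $p>d_r$, none is realizable, for any $m$.*

Kuzmin conjectured that $d_r=r(r+1)/2$. By Corollary 4, that equality is equivalent to the statement that width $r$ realizes no single-trace order above $r(r+1)/2$.

### 3.3 One Score Matrix at Finite Size

Let $m=1$. Let $S\subset[0,\infty)$ be compact and nonempty, and let $g:S\to\mathbb R$ be continuous, with $g(0)=0$ if $0\in S$. The spectral field $F_g$ sends a singular value decomposition $\sum_i\sigma_iu_iv_i^*$ to $\sum_ig(\sigma_i)u_iv_i^*$. Let $\delta_{r,n}(g;S)$ be its best uniform operator-norm error from $\mathcal H_r$, over $n\times n$ matrices with all singular values in $S$. Put

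$$e_r(g;S)=\min_{\deg q<r}\ \max_{\sigma\in S}|g(\sigma)-\sigma q(\sigma^2)|.$$

**Theorem 5 (Exact Width–Order Equality).** *If $n\ge2r+1$, then*

$$\delta_{r,n}(g;S)=e_r(g;S),$$

*and a potential of the form (1) with orders $p\le r$ attains the optimum. The threshold is sharp: if $n\le2r$ and $S$ consists of $r+1$ positive points, then $\delta_{r,n}(g;S)=0$ for every $g$.*

**Proposition 6 (Real States).** *Let the target be $F_g$, or $F_{\mathbf f}$ with real coefficients. The best error of real width-$r$ heads on real states of size $2n$ is at least the complex error at size $n$. In particular, the equality in Theorem 5 holds for real matrices of size at least $4r+2$.*

Both statements are proved in Appendix C.

## 4 EXACT ILLUSTRATIONS OF WIDTH AND ORDER

### 4.1 Order three at width two

Since $d_2=3$, the space $\mathcal N_2$ is spanned by $1$, the letters $t_a$, and the commutators $t_at_b-t_bt_a$. Compare the two fields whose only nonzero block is the third, given by

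$$(A_1A_2-A_2A_1)X_3\qquad\text{and}\qquad(A_1A_2+A_2A_1)X_3.$$

The first has error zero at width two. The second has limiting error exactly $1/2$. The choice $q_3=t_1+t_2-\frac12$ achieves this value, since $\|A_a-\frac12I\|_2\le\frac12$. No choice does better, because on the four scalar states with $X_1,X_2\in\{0,1\}$ and $X_3=1$, an affine function of $(A_1,A_2)$ misses $2A_1A_2$ by at least $1/2$ somewhere.

The gain in order can also be checked directly. Let $X$ have three columns, with $G=X^*X$. Let $\beta$ be the rank-two Gram matrix of $(1,0),(1,1),(1,i)$, so that $\beta_{12}\beta_{23}\beta_{31}=1+i$. Let $\zeta$ be diagonal, with independent uniform fourth roots of unity as entries. Then

$$\mathbb E_\zeta\Big[\operatorname{Tr}(X\zeta\beta\zeta^*X^*)^3-\operatorname{Tr}(X\zeta\bar\beta\zeta^*X^*)^3\Big]=-12\operatorname{Im}(G_{12}G_{23}G_{31}).$$

Indeed, averaging keeps only the products of entries of $\beta$ whose row and column indices agree as multisets. The only nonreal ones are $\beta_{12}\beta_{23}\beta_{31}$ and its conjugate. Their coefficients are $3(G_{11}G_{22}G_{33}+G_{12}G_{23}G_{31})$ and its conjugate. Summing over one column from each of three blocks writes $\operatorname{Im}\operatorname{Tr}(A_1A_2A_3)$ in the form (1) with $r=2$.

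### 4.2 Trace powers and whitening

For $n\ge2r+1$, the field $(XX^*)^rX$ has width-$r$ operator-norm error exactly $4^{-r}$ on the unit ball. This follows from Theorem 5 and Chebyshev's theorem on monic polynomials of degree $2r+1$.

Whitening, $X\mapsto X(X^*X)^{-1/2}$, corresponds to $g=1$ on $S=[\alpha,1]$ with $0<\alpha<1$. Its optimal error is that of approximating the sign function on $S\cup(-S)$ by polynomials of degree at most $2r-1$. By Eremenko & Yuditskii (2007), this is asymptotic to

$$\frac{1-\alpha}{\sqrt{\pi\alpha r}}\Big(\frac{1-\alpha}{1+\alpha}\Big)^{r-1}\qquad(r\to\infty).$$

## 5 RELATED WORKS

The question comes from Appendix D of Anonymous (2027), which fixes the number of heads and works on a Frobenius ball. Amsel et al. (2024) prove rank separations for attention under bounds on the number of heads or on their output weights. Our floors need neither bound and are exact. Gai et al. (2026) show that rank-one linear heads, given auxiliary features and logarithmic depth, represent every Gram-polynomial field. Our restriction to one layer is therefore essential.

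Heads are generalized ridge functions, for which Lin & Pinkus (1993) give a density criterion. Formula (4) gives the distance from their span. Our group averaging follows Minsky & Papert (1969). The realization of order $p$ with $p$ columns parallels the unbiased moment estimators of Kong & Valiant (2017).

Chewi et al. (2024) and Dereziński et al. (2026) derive matrix–vector query lower bounds from polynomial inapproximability, also by varying eigenvalue multiplicities. The latter's spectral-sum bound assumes dimension at least of order the sixth power of the degree. Those results concern the success probability of one adaptive computation, a different model from the sums considered here.

The connection between trace identities and nil algebras is due to Razmyslov (1974) and Procesi (1976). Step 1 in the proof of Lemma 2 is an elementary instance of the principle that determinants of linear pencils span matrix invariants (Derksen & Weyman, 2000). Axiom 2 comes from free function theory (Kaliuzhnyi-Verbovetskyi & Vinnikov, 2014). To our knowledge, the role of the nil algebra in best approximation by low-rank projections is new.

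## 6 CONCLUSION AND PERSPECTIVES

For extensive targets in high dimension, unlimited heads of width $r$ approximate exactly as well as the finite-dimensional space $\mathcal N_r^m$. Width equals order for one score matrix, and reaches some orders of size $r^2$ for several. Our constructions use polynomial heads whose number grows with $n$, so they do not give efficient softmax realizations. For $m\ge2$ we have not determined the exact error at finite size, and for real states we prove only the lower bound.

## AI USE STATEMENT

This paper was written by an AI system. The proofs have not been machine-checked, and no numerical experiments were run.

## A PROOF OF THE RESOLVENT NORMAL FORM

*Proof of Lemma 1(a).* Let $Z\in\mathbb C^{mn\times r}$ have independent standard complex Gaussian entries and blocks $Z_b\in\mathbb C^{n\times r}$. Put $Y=XZ=\sum_bX_bZ_b$. The finite sums of polynomial heads are exactly the fields

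$$X\mapsto\mathbb E\,\Phi(XZ,Z),\qquad\Phi\text{ polynomial}.$$

For fixed $Z$ the integrand is a head in a fixed finite-dimensional space of fields, so the expectation is a finite sum of heads. Conversely, on polynomials in $Z$ of bounded degree, evaluation at $Z=B$ equals Gaussian integration against some polynomial.

If the field is equivariant, we may average $\Phi$ over $\Gamma_n$ and assume

$$\Phi_a\big(UY,(V_bZ_b)_b\big)=U\,\Phi_a(Y,Z)\,V_a^*.$$

Unitary invariants of vectors are polynomials in their inner products (Weyl, 1939). Apply this to $u^*\Phi_av$, which is antilinear in $u$ and linear in $v$. We obtain

$$\Phi_a=Y\,\Psi_a(Y^*Y,Z_1^*Z_1,\dots,Z_m^*Z_m)\,Z_a^*$$

for a polynomial $r\times r$ matrix $\Psi_a$. Every such choice gives an equivariant field.

Write $y=\sum_iYe_i\otimes e_i$ and $z_b=\sum_iZ_be_i\otimes e_i$. Then $y=\sum_b(X_b\otimes I)z_b$ and $yz_a^*=\sum_{ij}YE_{ij}Z_a^*\otimes E_{ij}$. The possible $a$-th blocks are therefore spanned by the $(i,j)$ components of the Taylor coefficients, at $\Theta=\Theta_b=0$, of

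$$\mathbb E\Big[yz_a^*\exp\Big(y^*(I\otimes\Theta)y+\sum_bz_b^*(I\otimes\Theta_b)z_b\Big)\Big].\tag{5}$$

Take the parameters small and Hermitian, and set $\Sigma_b=(I-\Theta_b)^{-1}$. The $\Theta_b$ terms give $z_b$ the covariance $I\otimes\Sigma_b$ and contribute the factor $\prod_b(\det\Sigma_b)^n$. Under this new law,

$$\mathbb E\,yy^*=\Omega:=\sum_bA_b\otimes\Sigma_b,\qquad\mathbb E\,yz_a^*=X_a\otimes\Sigma_a.$$

The $\Theta$ term contributes $\det(I-\Omega(I\otimes\Theta))^{-1}$ and multiplies the cross-covariance on the left by $(I-\Omega(I\otimes\Theta))^{-1}$. Hence (5) equals

$$\prod_b(\det\Sigma_b)^n\cdot D_X(T)^{-1}R(X,T)\,(X_a\otimes\Sigma_a),\qquad T_b=\Sigma_b\Theta.$$

By holomorphy, the identity also holds for small complex parameters.

The factors $\prod_b(\det\Sigma_b)^n$ and $I\otimes\Sigma_a$ are invertible and independent of $X$, so removing them does not change the span. The part of degree $p$ in $\Theta$ is then the part of degree $p$ in $T$ of $D_X^{-1}R\,(X_a\otimes I)$, evaluated at $T_b=\Sigma_b\Theta$. These tuples contain an open subset of $M_r(\mathbb C)^m$, as one sees by fixing an invertible $\Theta$. The values of a polynomial on an open set have the same span as its coefficients. Thus the span is $\mathcal E_r$. □

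*Proof of Lemma 1(b).* By hypothesis, the functional $H\mapsto\sum_j\lambda^j(H_a(X^j))$ vanishes on $\mathcal E_r$. By (a), it vanishes on the average of every polynomial head. Now fix $B$ and let $H=\phi(\,\cdot\,B)$. The quantity $\sum_j\lambda^j(\overline H_a(X^j))$ is the integral of $\phi$ against a finite, compactly supported, matrix-valued measure. This measure annihilates all polynomials, so it is zero. □

## B COMPLETE PROOF OF THE WIDTH–NIL DUALITY

We use two elementary observations.

**Extension.** If a holomorphic polynomial map of $A\in M_n(\mathbb C)^m$ takes values in a linear subspace whenever $0\prec A_b\prec I$ for all $b$, then it does so for all complex $A$. This holds because a nonempty open set of Hermitian tuples is Zariski dense.

**Path tuples.** For a word $w=t_{b_1}\cdots t_{b_p}$, the matrices $A_b=\sum_{i:b_i=b}E_{i,i+1}\in M_{p+1}(\mathbb C)$ satisfy $[w'(A)]_{1,p+1}=\mathbf 1_{w'=w}$.

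Together they show that $F_{\mathbf f}$ vanishes on $\mathcal K$ only if $\mathbf f=0$.

### B.1 Realization

Let $q\in\mathcal N_r$. By Fact B, there is a linear functional $\ell$ on $\mathcal T_r$ with

$$\ell(w(T))=q[w],\qquad\ell(\mathcal C_r^+\mathcal T_r)=0.$$

It vanishes in degrees above $\deg q$. Extend it degree by degree to $r\times r$ matrices of power series in $T$, using zero in those higher degrees. It is then a finite combination of Taylor coefficients of entries. By (2), the nonconstant homogeneous parts of $D_X^{-1}$ lie in $\mathcal C_r^+$. Therefore

$$(\mathrm{id}\otimes\ell)(D_X^{-1}R)=q(A).\tag{6}$$

Thus $F_{\mathbf q}\in\mathcal E_r$ for all $\mathbf q\in\mathcal N_r^m$. Lemma 1(a) gives the realization claim and the upper bound in (4), for every $n$.

### B.2 Proof of Lemma 2

Let $\mathcal D$ be the linear span of the polynomials $D_Y$, $Y\in\mathcal K$. It is a unital algebra, since $D_{Y\oplus Y'}=D_YD_{Y'}$ and $D_0=1$. Its ideal $\mathcal D^+$ of elements vanishing at $T=0$ is spanned by the $D_Y-1$. Fix $a$, and let $\mathcal M$ be the $\mathcal D$-module generated by all $R^a_{Y,\mu}$, with $Y\in\mathcal K$ and $\mu$ a linear functional. We must show that $R^a_{X,\lambda}\in\mathcal D^+\mathcal M$.

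*Step 1: $\mathcal C_r\subseteq\mathcal D$.* Since $D_{\sqrt sY}(T)=D_Y(sT)$ for $0\le s\le1$, the algebra $\mathcal D$ contains the homogeneous parts of $D_Y$. By Newton's identities it contains

$$\operatorname{Tr}\Big(\sum_bA_b\otimes T_b\Big)^p=\sum_{|w|=p}\operatorname{Tr}w(A)\,\operatorname{tr}w(T),$$

where $A$ is the tuple of score matrices of $Y$. By extension, this holds for every complex tuple $A$. Take the path tuple of a word $w$ of length $p$, with indices read modulo $p$. The sum becomes $p\operatorname{tr}w(T)$.

*Step 2: $\mathcal T_r\subseteq\mathcal M$.* By the adjugate formula, $D_YR^a_{Y,\mu}$ is a polynomial in $T$. Scaling $Y$ shows that its homogeneous parts lie in $\mathcal M$. The homogeneous parts of $D_Y^{-1}$ lie in $\mathcal C_r\subseteq\mathcal D$. Multiplying the two series gives

$$\sum_{|w|=p}\mu\big(w(A)Y_a\big)\,w(T)\in\mathcal M\qquad(p\ge0).$$

When $Y_a$ is invertible, $\mu(\,\cdot\,Y_a)$ is an arbitrary functional. Extension and path tuples now give $w(T)\in\mathcal M$ for every word. With Step 1, this proves the inclusion.

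*Step 3.* For the given $X$ and $\lambda$, put $u_p=\sum_{|w|=p}\lambda(w(A)X_a)\,w$. It is orthogonal to the degree-$p$ part of $\mathcal N_r$. The pairing is nondegenerate in each degree, so $u_p\in\mathcal I_r$. Hence $u_p(T)\in\mathcal C_r^+\mathcal T_r$.

The $u_p(T)$ are the homogeneous parts of $R^a_{X,\lambda}$, and $D_X\in\mathcal C_r$. Thus the polynomial $D_XR^a_{X,\lambda}$ lies in $\mathcal C_r^+\mathcal T_r\subseteq\mathcal D^+\mathcal M$. Finally,

$$R^a_{X,\lambda}=D_XR^a_{X,\lambda}-(D_X-1)R^a_{X,\lambda}\in\mathcal D^+\mathcal M.\qquad\square$$

### B.3 The lower bound from one state

Fix $X\in\mathcal K_s$ and put $\varepsilon(X)=\min_{\mathbf q\in\mathcal N_r^m}\|F(X)-F_{\mathbf q}(X)\|$. We prove that

$$\varepsilon(X)\le\big(1+O(n^{-1/4})\big)\,\delta_{r,n}(F),\tag{7}$$

where the implied constant may depend on $X$, $F$ and $r$.

Choose a functional $\Lambda$ of norm at most one that annihilates every $F_{\mathbf q}(X)$, $\mathbf q\in\mathcal N_r^m$, and has $\Lambda(F(X))=\varepsilon(X)$. Its restriction to each block satisfies the hypothesis of Lemma 2. List the terms of the resulting $m$ identities as $(X^j,Y^j,\lambda^j)$, $1\le j\le J$. Let $\Lambda^j$ denote $\lambda^j$ applied to the block from which that term came.

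Let $n$ be large and $M=\lfloor n^{3/4}\rfloor$. For $\nu\in\{0,\dots,M\}^J$, define

$$X^{[\nu]}=X^{\oplus k}\oplus\bigoplus_jX^j\oplus\bigoplus_j(Y^j)^{\oplus\nu_j}\oplus0\ \in\mathcal K_n.$$

Here $k$ is the largest integer for which all these states fit in size $n$, and the zero summand fills the rest. Thus $ks=n-O(M)$.

Suppose $H\in\mathcal H_r$ has error at most $\delta$ on $\mathcal K_n$. By Axiom 1, so does $\overline H$. Let $h(\nu)$ and $h^j(\nu)$ be the compressions of $\overline H(X^{[\nu]})$ to a copy of $X$ and to $X^j$. By equivariance, all $k$ copies of $X$ give the same compression. Axiom 2 then yields, in either norm,

$$\|h(\nu)-F(X)\|\le\delta\sqrt{n/(ks)},\qquad\|h^j(\nu)-F(X^j)\|\le\delta\sqrt n.\tag{8}$$

For $\nu\in\{1,\dots,M\}^J$ we have $D_{X^{[\nu]}}=D_{Y^j}D_{X^{[\nu-e_j]}}$. Also, compressing the resolvent of a direct sum to a summand gives the resolvent of that summand. So (3), divided by $D_{X^{[\nu]}}$, is an identity to which Lemma 1(b) applies. Summing over the blocks gives

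$$\Lambda(h(\nu))=\sum_j\Lambda^j\big(h^j(\nu-e_j)-h^j(\nu)\big).$$

Average this over $\nu\in\{1,\dots,M\}^J$. The $j$-th term telescopes in $\nu_j$, so by (8) the averaged right side is $O(\delta\sqrt n/M)$. The averaged left side is within $\delta\sqrt{n/(ks)}$ of $\varepsilon(X)$. This proves (7).

### B.4 One polynomial for all states

Let $\varepsilon=\sup_X\varepsilon(X)$, which is finite because $F$ is bounded. By (7), $\liminf_n\delta_{r,n}(F)\ge\varepsilon$. It remains to find a single $\mathbf q\in\mathcal N_r^m$ with error at most $\varepsilon$ on all of $\mathcal K$.

Put $\varphi_X(\mathbf q)=\|F(X)-F_{\mathbf q}(X)\|^2$ and fix $\eta>\varepsilon$. The sets $Q_X=\{\mathbf q:\varphi_X(\mathbf q)\le\eta^2\}$ are closed and convex. Suppose that $Q_{X^1},\dots,Q_{X^l}$ have no common point. Then the convex set

$$\{y\in\mathbb R^l:\text{for some }\mathbf q,\ y_i\ge\varphi_{X^i}(\mathbf q)\text{ for all }i\}$$

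is disjoint from $(-\infty,\eta^2)^l$. A separating hyperplane gives a probability vector $\pi$ with $\sum_i\pi_i\varphi_{X^i}\ge\eta^2$ everywhere.

For any $\theta<1$, form a direct sum $X$ in which copies of $X^i$ occupy at least a fraction $\theta\pi_i$ of the size. In either norm $\varphi_X\ge\theta\eta^2$, so $\varepsilon^2\ge\theta\eta^2$. This is false for $\theta$ near one. Hence every finite family of the $Q_X$ has a common point.

Since $\mathcal N_r^m$ is finite-dimensional, $\mathbf q\mapsto F_{\mathbf q}(X)$ is injective for a suitable finite direct sum $X$. For that state $Q_X$ is compact. Compactness gives a point common to all $Q_X$ and all $\eta>\varepsilon$. This completes the proof of Theorem 3. □

### B.5 Proof of Corollary 4

The field of an order-$p$ potential is $F_{\mathbf f}$ with $\mathbf f$ homogeneous of degree $p-1$. It is nonzero because $\operatorname{Tr}(X^*F_{\mathbf f})=pV$. By Theorem 3, the potential is realizable exactly when $\mathbf f\in\mathcal N_r^m$. This proves parts 1 and 3, and excludes $\operatorname{Tr}A_1^p$ for $p>r$.

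Now let $r<p\le d_r$. Some word of length $p-1$ lies outside $\mathcal I_r$. So there is a nonzero homogeneous $q\in\mathcal N_r$ of degree $p-1$ in $t_1,\dots,t_{p-1}$. Reversing words and conjugating coefficients preserves $\mathcal N_r$, so we may take $q$ fixed by this involution. It remains in $\mathcal N_r$ when a letter $t_p$ is added, because setting $t_p=0$ maps $\mathcal I_r$ into itself. The potential $V=\operatorname{Tr}(q(A)A_p)$ is real-valued and nonzero.

Differentiating the determinant gives

$$\frac{\partial D_X^{-1}}{\partial(T_p)_{ji}}=D_X^{-1}\operatorname{Tr}(R_{ij}A_p),\qquad\frac{\partial D_X^{-1}}{\partial X_a^*}=D_X^{-1}\sum_{i,j}(T_a)_{ji}R_{ij}X_a.$$

By the first identity and (6), $V$ is a finite combination of Taylor coefficients of $D_X^{-1}$. By the second, its field lies in $\mathcal E_r$. □

## C THE ONE-MATRIX THEOREM AND REAL STATES

For distinct positive $s_0,\dots,s_r$, put $a_k=s_k^2$ and $c_k=\prod_{l\ne k}(a_k-a_l)^{-1}$. Up to scale, $c$ is the only vector with $\sum_kc_kq(a_k)=0$ for all $q$ of degree less than $r$.

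*Upper bound in Theorem 5.* Each term in the column expansion of $\operatorname{Tr}(XX^*)^p$ uses at most $p$ columns. If $P_J$ projects onto the coordinates in $J$, inclusion–exclusion gives

$$\operatorname{Tr}(XX^*)^p=\sum_{|I|\le p}\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}\operatorname{Tr}(XP_JX^*)^p.$$

So for real $q$ of degree less than $r$, the field $q(XX^*)X$ is generated by a potential (1). Its error is $\max_S|g(\sigma)-\sigma q(\sigma^2)|$.

*Lower bound.* Assume $e_r(g;S)>0$. By the Hahn–Banach and Carathéodory theorems, some signed measure of total variation one, on at most $r+1$ points, annihilates $\sigma,\sigma^3,\dots,\sigma^{2r-1}$ and integrates $g$ to $e_r(g;S)$. By the Vandermonde determinant it has $r+1$ positive atoms $s_k$, with weights proportional to $c_k/s_k$. Thus

$$e_r(g;S)=\Big|\sum_k\frac{c_k}{s_k}g(s_k)\Big|\Big/\sum_k\frac{|c_k|}{s_k}.\tag{9}$$

Since $n\ge2r+1$, there are integers $\mu_l\ge2$ with sum $n+1$. Let $X^k$ be diagonal of size $n$, with $s_l$ repeated $\mu_l-\mathbf 1_{l=k}$ times. Let $\lambda^k$ extract a diagonal entry at which $X^k$ equals $s_k$. Dropping the block index,

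$$\frac{R_{X^k,\lambda^k}}{D_{X^k}}=s_k\operatorname{adj}(I-a_kT)\prod_l\det(I-a_lT)^{-\mu_l}.$$

The adjugate has degree less than $r$ in $a_k$, and the product does not depend on $k$. Lemma 1(b) therefore gives

$$\sum_k\frac{c_k}{s_k}\lambda^k\big(\overline H(X^k)\big)=0\qquad(H\in\mathcal H_r).$$

As $\lambda^k(F_g(X^k))=g(s_k)$, equation (9) shows that $\overline H$, and hence $H$, has error at least $e_r(g;S)$.

*Sharpness.* Let $n\le2r$ and $S=\{s_0,\dots,s_r\}$. At a diagonal state with multiplicities $\nu=(\nu_0,\dots,\nu_r)$, an element of $\mathcal E_r$ is diagonal, and its entry at $s_k$ depends only on $(\nu,k)$. It suffices to show that these evaluations, for $\sum_l\nu_l=n$ and $\nu_k\ge1$, are linearly independent on $\mathcal E_r$. We can then prescribe the values $g(s_k)$, and equivariance handles all other states.

Take $T=\operatorname{diag}(\tau_1,\dots,\tau_r)$ and put $\omega_l=\prod_j(1-\tau_ja_l)$. A linear dependence gives

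$$\sum_k\frac{P_k(\omega)}{1-\tau_ja_k}=0\qquad(1\le j\le r),$$

where $P_k$ is a combination of the Laurent monomials $\omega^{-\nu}$ with $\sum_l\nu_l=n$ and $\nu_k\ge1$. For generic $\tau$, the polynomials $a\mapsto\prod_{i\ne j}(1-\tau_ia)$ form a basis in degree less than $r$. Hence $P_k/(c_k\omega_k)$ is independent of $k$ at $\omega=\omega(\tau)$.

These Laurent polynomials are homogeneous of degree $-n-1$. The scalar multiples of the points $\omega(\tau)$ are dense in $\mathbb C^{r+1}$, because a generic polynomial of degree $r$ is a multiple of some $\prod_j(1-\tau_ja)$. So the $P_k/(c_k\omega_k)$ are all the same Laurent polynomial. Each of its monomials has exponent at most $-2$ in every variable, which would require $n+1\ge2r+2$. Thus every $P_k$ vanishes, and Theorem 5 is proved. □

*Proof of Proposition 6.* Represent each complex block by the real matrix

$$\rho(X_a)=\begin{pmatrix}\operatorname{Re}X_a&-\operatorname{Im}X_a\\ \operatorname{Im}X_a&\operatorname{Re}X_a\end{pmatrix}.$$

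The map $\rho$ preserves products, adjoints and both norms, so it intertwines the real and complex targets. The product of $\rho(X)$ with a real vector is determined by the product of $X$ with one complex vector. A real head of width $r$ therefore restricts to a function of $r$ complex features.

Average its output with the conjugate of that output by the complex structure. This projects onto the range of $\rho$ without increasing either norm. We obtain a complex sum of width-$r$ heads with no larger error.

For spectral fields of odd real size, first adjoin a fixed $1\times1$ block with entry in $S$. The upper bound in Theorem 5 holds unchanged over $\mathbb R$. □
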